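# A Provable Importance Function for Random Graph Orders of Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Enumeration with Importance (SEI) estimates the number of leaves of a decision tree. Jensen tested it on the linear extensions of random graph orders and asked for importance functions with provable guarantees. We construct one for this family at every edge probability $p=p(n)$. It is evaluated deterministically in time $\exp(\log^{O(1)}(n/\varepsilon))$. With high probability over the poset, a single run of SEI with any budget then has mean relative error at most $\varepsilon$. We also obtain a deterministic $(1\pm\varepsilon)$-approximation of the number of linear extensions in the same time. The proof has two main parts. The first is a deterministic counting algorithm for posets whose elements can be confined to intervals with few overlaps. The second shows that the next choice in a uniform linear extension depends essentially only on the next $\log^{O(1)}(n/\varepsilon)/p$ elements.

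## 1 Introduction

Counting the linear extensions of a poset is #P-complete (Brightwell and Winkler 1991). Markov chains give randomized polynomial-time approximations (Bubley and Dyer 1999; Wang 2026). A second approach, which began with Knuth (1975), samples the decision tree whose leaves are the extensions. Stochastic Enumeration (Rubinstein 2013) follows many paths in this tree at once, and Vaisman and Kroese (2017) proved it efficient on certain random trees. Jensen (2018) added an importance function, obtaining SEI.

The importance functions of Jensen (2018) and of Beichl and Jensen (2019) are supported by experiments on *random graph orders*. In this model each pair $i<j$ is related independently with probability $p$, and the transitive closure is taken. The analysis of random trees does not apply, because the subtrees of the decision tree are strongly dependent. An importance function that needs no sampling of its own must in effect approximate subtree sizes deterministically, and little is known about that problem.

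For general posets, graph entropy gives an approximation within an exponential factor (Kahn and Kim 1995). Recent exact algorithms take time $O^*(1.89^n)$ (Oka 2026) and $2^{o(n)}$ (Tandon 2026). Deterministic approximation schemes exist for truncated versions of related polytopes on graphs of bounded degree (Gamarnik and Smedira 2023; Bencs and Regts 2024).

For random graph orders, the classical theory cuts the poset at elements comparable to all others (Alon et al 1994). Such elements disappear once $p$ falls below the order of $1/\log n$ (Bollobás and Brightwell 1997). Dynamic programming over downsets takes time exponential in $\min(n,1/p)$. For $p=c/n$, Cantwell and Moore (2022) gave a heuristic based on belief propagation. At a density such as $p=n^{-1/2}$, the height, the width and the degrees of the comparability graph are all polynomially large. We know of no earlier deterministic approximation scheme there that runs in quasi-polynomial time.

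In this paper we give such a scheme for every $p$, together with an importance function for which one run of SEI suffices (Theorem 6.1). Sections 3 and 4 prove a worst-case counting theorem in which only comparable pairs with overlapping ranges of positions count toward the degree. Section 5 proves that correlations along a random graph order decay on the scale $1/p$, up to logarithmic factors. Section 6 combines the two.

We borrow several ideas. Certifying a coupling by a linear program is due to Moitra (2019). Chen et al (2024) used such programs recursively for spin systems of bounded degree. To reach polylogarithmic degrees, we explore only around disagreements and start each program from estimates at a nearby parameter. Our influence bound is related to the one-dimensional arguments of Bubley and Dyer (1999) and Wilson (2004). The variance inequality in Section 5 adapts a method of Klartag (2009).

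## 2 Definitions and Preliminaries

Let $e(P)$ be the number of linear extensions of an $n$-element poset $P$. A node at level $k$ of the *decision tree* is a sequence of $k$ elements, each minimal once its predecessors are deleted. Jensen deletes maximal elements, which is equivalent after reversing the order.

SEI takes a budget $B$ and a positive importance function $r$ on nodes, extended to sets by summation. It starts from $\mathbf x_0=\{\text{root}\}$. It forms $\mathbf x_{k+1}$ from $\min(B,|\mathrm{succ}(\mathbf x_k)|)$ distinct children of $\mathbf x_k$, choosing the first proportionally to $r$ and the others uniformly. For a cost $c$ supported on the leaves, its output is
$$c(\mathbf x_n)\prod_{k<n}\frac{r(\mathrm{succ}(\mathbf x_k))}{r(\mathbf x_{k+1})}.$$
This is an unbiased estimator of the total cost (Jensen 2018, Theorem 4.1). Write $X_{\rm SEI}$ for the output when every leaf has cost 1.

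**Lemma 2.1.** *Suppose that $r$ is a positive probability distribution on the leaves, and that $r(x)$ is the total mass of the leaves under $x$. Then, for every budget,*
$$\mathbb E\left|\frac{X_{\rm SEI}}{e(P)}-1\right|\le\sum_{\text{leaves }y}\left|r(y)-\frac1{e(P)}\right|.$$

*Proof.* The product telescopes to $1/r(\mathbf x_n)$, so
$$\frac{X_{\rm SEI}}{e(P)}-1=\sum_y\Big(\frac1{e(P)}-r(y)\Big)\frac{\mathbf 1\{y\in\mathbf x_n\}}{r(\mathbf x_n)}.$$
The last fraction has mean 1, by unbiasedness for the cost supported on $y$. ∎

The *order polytope* $\mathcal O(P)$ is the set of order-preserving maps $x:P\to[0,1]$. Its volume is $e(P)/n!$ (Stanley 1986). A uniform point is obtained by sorting $n$ independent uniform numbers and assigning them along an independent uniform extension. We call $x_v$ the *time* of $v$.

The random graph order $P_{n,p}$ is the transitive closure of $G(n,p)$ on $\{1,\dots,n\}$, with edges directed upward. We write $P[i,j]$ for its restriction to $\{i,\dots,j\}$, which is again a random graph order. The following symmetry underlies the Bayesian viewpoint of Cantwell and Moore (2022).

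**Lemma 2.2.** *Choose a uniform extension $\pi$ of $P_{n,p}$, and rename each element by its position in $\pi$. The result has the law of $P_{n,p}$.*

*Proof.* Let $G^\pi$ be the renamed graph. The map $(G,\pi)\mapsto(G^\pi,\pi^{-1})$ is an involution on pairs consisting of a graph and an extension. It preserves the number of edges and the number of extensions, and hence the probability of the pair. ∎

## 3 Systems of Intervals

In Sections 3 and 4, $P$ is any $n$-element poset of height at most $h$, and $0<\varepsilon<1/2$. We are given rational intervals $[\alpha_v,\beta_v]\subseteq[0,1]$, with $\alpha$ and $\beta$ weakly order-preserving. We are also given $\eta\in(0,1]$ and $\Delta$ with the following property.

> $(*)$ After all intervals are lengthened by $\eta$ at both ends, the interval of each element meets those of at most $\Delta$ elements comparable to it.

The total number of elements comparable to a given one is unrestricted.

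### 3.1 Bins and Influence

Put
$$M=\Delta+1,\quad L=48M^5,\quad R=L^2h,\quad j_0=R\big(2+\lceil\log_2(n/\varepsilon)\rceil\big),\quad q=j_0+R\lceil3/\eta\rceil+1.$$
Starting at time 0, lay out consecutive *bins* $0,\dots,q-1$. Their lengths $\lambda_j$ are proportional to $(1+1/R)^{\min(j-j_0,0)}$, scaled so that all but the last bin fill $[0,1]$. Each bin has length at most $\eta/(3R)$, and the first $2R$ bins have total length at most $\varepsilon/n$. The lemmas below hold for any lengths satisfying
$$(\lambda_j)\text{ is log-concave},\qquad\lambda_{j+1}\le(1+1/R)\lambda_j.\tag{1}$$

Fix a strictly order-preserving map $\rho:P\to\{0,\dots,h-1\}$, and set $g_v(k)=kR+L\rho(v)$. The *base interval* of $v$ consists of the bins from $g_v(k_v)$ to $k_v'R-1$, where:

- $k_v$ is the largest $k\ge1$ such that bin $(k+1)R$ starts no later than $\alpha_v$, or 1 if there is no such $k$;
- $k'_v$ is the least $k\ge2$ such that bin $kR-1$ ends no earlier than $\beta_v$.

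Then $k_v<k_v'$, and the base interval covers the part of $[\alpha_v,\beta_v]$ beyond the first $2R$ bins.

Extend each base interval by one bin at each end. Two comparable elements are *neighbors* if their extended base intervals share a bin. By $(*)$, every element has at most $\Delta$ neighbors. Distances in Sections 3 and 4 refer to this graph.

A *system* $S$ is a subset of $P$ with a nonempty interval of bins $[a_v,b_v]$ for each of its elements. We require that these lie in the extended base intervals and that $a$ and $b$ are weakly order-preserving. Let $Z(S)>0$ be the volume of the order-preserving maps that respect the intervals. Let $\mathbb E_S$ denote expectation under the uniform law on these maps, and let $\sigma_v$ be the bin of $x_v$. We write $S[X]$ for restriction to $X$ and $S-X$ for deletion of $X$. The base intervals form a system $S_0$.

For systems on the same set, write $S\le S'$ if every endpoint in $S$ is at most the corresponding endpoint in $S'$. We use the following form of Holley's inequality (Karlin and Rinott 1980). If probability densities satisfy $f(x)f'(y)\le f(x\wedge y)f'(x\vee y)$ for all $x,y$, then $f'$ stochastically dominates $f$. In particular, $S\le S'$ implies domination. The same holds for arbitrary real intervals with ordered endpoints.

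**Lemma 3.1.** *In any system, the density of $x_u$ is continuous on the interval of $u$, and is at most $M$ divided by the length of that interval.*

*Proof.* Let the interval be $[t_0,t_1]$ and the density be $f$. The volume of the section $x_u=t$ is continuous in $t$ by dominated convergence.

Let $t<t'<t_1$. Apply the increasing affine map $[t,t_1]\to[t',t_1]$ to the times of those elements $z\ge u$ that lie in $[t,t_1]$. This injects the section at $t$ into the section at $t'$. It moves at most $\Delta$ coordinates other than $x_u$, so
$$f(t')\ge f(t)\Big(\frac{t_1-t'}{t_1-t}\Big)^{\Delta}.$$
Integration gives $\Pr(x_u\ge t)\ge f(t)(t_1-t)/M$. Symmetrically, $\Pr(x_u\le t)\ge f(t)(t-t_0)/M$. Add the two inequalities. ∎

**Lemma 3.2.** *Let $\Gamma=2Mq^3$. If $S\le S'$ differ on $d$ elements, then*
$$0\le\mathbb E_{S'}\sum_u\sigma_u-\mathbb E_S\sum_u\sigma_u\le\Gamma d.$$

*Proof.* Put
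$$c(t)=\mathbb E_S\#\{u:x_u\le t\}-\mathbb E_{S'}\#\{u:x_u\le t\}\ge0.$$
The quantity to be bounded is the sum of $c$ over the bin boundaries. Given all the $\sigma_u$, the unordered times in any one bin are independent and uniform. Hence $c$ is linear on each bin. It vanishes at both ends of the time axis.

At the boundary $t_j$ between bins $j-1$ and $j$,
$$c'(t_j-)-c'(t_j+)=\sum_u(J_u-J'_u),$$
where $J_u$ and $J'_u$ are the downward jumps of the two densities of $x_u$. A jump occurs only at an endpoint of the interval of $u$.

Suppose that $u$ has the same interval in both systems. By domination, passing from $S$ to $S'$ can only increase its density at the right endpoint and decrease it at the left endpoint. Thus $J_u\le J_u'$. By Lemma 3.1, the other elements contribute at most $2Md/\min(\lambda_{j-1},\lambda_j)$ in total.

Now $c(t)=\sum_j\mathcal G(t,t_j)\,(c'(t_j-)-c'(t_j+))$, where $\mathcal G$ is the Dirichlet Green function of the time axis. It is nonnegative and at most the distance from $t_j$ to the nearer end. Since the lengths are unimodal, this distance is at most $q\min(\lambda_{j-1},\lambda_j)$. Therefore $c\le2Mq^2d$. ∎

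### 3.2 Queries

Knowing the bins does not separate two comparable elements that share a bin. We therefore reveal bins in a way that keeps such ties rare.

A system is *admissible* if its intervals lie in the base intervals and its elements are marked *fixed* or *free* so that the following hold.

- **(A1)** A fixed element $z$ has a single bin, and $a_z<a_w$ for every $w>z$.
- **(A2)** A free element $z$ has $a_z=g_z(k(z))$, where $k(\cdot)$ is weakly order-preserving on the free elements.
- **(A3)** For free $z$, the bin $b_z$ lies in none of the ranges $[kR,\,g_z(k)+L)$.

The system $S_0$, with every element free, is admissible. Deletion preserves admissibility. Free elements satisfy $b_z\ge a_z+L$, and it follows that $a$ is strictly order-preserving in any admissible system.

The *query* $(z,k)$ reveals $\min(\sigma_z,g_z(k))$. We condition on the answer and tighten the endpoints of comparable elements, so that the result is again a system. Only $z$ and its neighbors change. If the answer is below $g_z(k)$, then $z$ becomes fixed. A query on an absent element is void.

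The operation $\mathrm{Fix}(u)$ makes the query $(z,k'_u)$ for $z=u$ and for all neighbors $z>u$, taking larger elements first. It uses at most $M$ queries and leaves $u$ fixed.

A query that fixes a free element $z$ raises an *alarm* at $z$ in either of two cases:

- $\sigma_z\in[k'R,\,g_z(k'))$ for some $k'$;
- $\sigma_z=b_z\ge a_z+L$, where the endpoints are those before the query.

**Lemma 3.3.** *Starting from an admissible system, run any sequence of Fix operations, possibly breaking some off early. Let $T$ be the resulting system.*

*(a) Given the past, each query raises an alarm with probability at most $6M/L$.*

*(b) Suppose that $F$ contains all alarms, and that Fix has been completed for every element within distance 3 of $F$. Let $X$ be the set of elements within distance 2 of $F$. Then $T-X$ is admissible and $Z(T)=Z(T[X])\,Z(T-X)$.*

*Proof.* When $\mathrm{Fix}(u)$ makes the query $(z,k)$, every free $w>z$ has $k(w)\ge k$. Indeed, either $w$ was just queried, or it is not a neighbor of $u$ and has $k_w\ge k'_u$. It follows that a query moves no lower endpoint except that of $z$. It also follows that (A2) persists, and that (A1) persists whenever the upper element is free.

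(a) By (1), if $b_z\ge a_z+L$, the top bin occupies a fraction at most $e/L$ of the interval of $z$. A range $[k'R,g_z(k'))$ that meets this interval has at most $Lh$ bins. It is preceded, within the interval, by the at least $R-Lh$ bins starting at $g_z(k'-1)$. Such ranges therefore occupy a fraction at most $eLh/(R-Lh)=e/(L-1)$. Apply Lemma 3.1.

(b) If (A3) fails at $y$ at some moment, then $b_y=\sigma_z$ for some neighbor $z>y$ fixed during the process. Since $g_y(k')+L\le g_z(k')$, there was an alarm at $z$.

If (A1) fails, then two fixed elements $z<w$ share a bin. By the first paragraph, $z$ was fixed later, in its top bin. Either this raised an alarm, or $b_z<a_z+L$ and (A3) had failed at $z$. In both cases $z,w\in X$.

Thus $T-X$ is admissible. Two neighbors on opposite sides of $X$ are both fixed and have different bins. Hence every relation between $X$ and its complement holds automatically, and the volume factors. ∎

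### 3.3 A Local Coupling

Let $S$ be admissible and let $v\in S$. The following process is used only in the analysis.

**Algorithm 1: Coupling $S$ with $S-v$**

1. **(Initialization):** Set $F\leftarrow\{v\}$.
2. **(Terminal position?):** Stop if Fix has been run on every element within distance 3 of $F$.
3. **(Advance):** Run Fix on one more such element, in both systems. Answer each query by the quantile coupling of the two current laws.
4. **(Update):** Add to $F$ each element that receives different answers, or raises an alarm in either system. Return to Step 2.

**Lemma 3.4.** *Let $\Lambda=72\Gamma^2M^{10}$. Algorithm 1 makes more than $m$ queries with probability at most $2e^{-m/\Lambda}$. If it ends with systems $T,T'$, and $X$ is the set of elements within distance 2 of $F$, then $T-X=T'-X$.*

*Proof.* An element outside $F$ has the same answers in both systems. If it is still free at the end, it has no neighbor in $F$, so its upper endpoints also agree. This proves the second assertion.

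For the first, we define two systems on the elements of $S-v$. In $S^-$, replace each endpoint of every $y<v$ by its minimum with $a_v-1$. In $S^+$, replace each endpoint of every $w>v$ by its maximum with $b_v+1$. Only neighbors of $v$ change. The intervals of $S-v$ lie between those of $S^-$ and $S^+$. So do the intervals obtained from $S$ by conditioning on any value of $x_v$.

Make the same queries in $S^-$ and $S^+$, using the same quantiles. By induction and Holley's inequality, the answers in $S$ and $S-v$ lie between the answers in $S^-$ and $S^+$, for every element other than $v$.

Let $V_i$ be the difference between the conditional means of $\sum_u\sigma_u$ in $S^+$ and $S^-$ after $i$ queries. This is a martingale. Different answers to a query produce ordered systems that differ on at most $M$ elements. Lemma 3.2 therefore gives
$$V_0\le\Gamma M,\qquad|V_{i+1}-V_i|\le2\Gamma M.$$
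Every element contributes a nonnegative amount to $V_i$. An element that has received different answers contributes at least 1.

Let $A_i$ count the queries so far that raised an alarm. Then $|F|\le1+V_i+A_i$. By Lemma 3.3(a),
$$V_i+A_i-\frac{i}{4M^4}$$
is a supermartingale, with increments bounded by $3\Gamma M$.

Each member of $F$ accounts for at most $M^4$ queries. So if the process continues after query $m\ge8\Gamma M^5$, the supermartingale has risen by at least
$$\frac{3m}{4M^4}-1-\Gamma M\ge\frac m{2M^4}.$$
By Azuma's inequality, this has probability at most $e^{-m/\Lambda}$. For smaller $m$ the stated bound exceeds 1. ∎

## 4 Counting with Intervals

A *deletion ratio* is a number $Z(S)/Z(S-v)$ with $S$ admissible. Put $\delta=1/(32M^5\Lambda)$. We first show how to improve rough estimates of these ratios.

**Lemma 4.1.** *Suppose that an oracle gives every deletion ratio within a factor $1+\delta$. Then, for any integer $k\ge1$, any deletion ratio can be computed with relative error at most $4e^{-k/(2\Lambda)}$. The number of oracle calls and the running time are $\exp((kMq)^{O(1)})$, up to a polynomial in the bit lengths.*

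*Proof.* Fix $S$ and $v$. A *history* $\gamma$ for $S$ or $S-v$ records at most $k$ queries and their answers, and must have positive probability. The queries must come from successive Fix operations, the last possibly incomplete. Each operation must be applied within distance 3 of $v$ or of an element already queried. There are $\exp((kMq)^{O(1)})$ histories. If $\gamma$ produces the system $T_\gamma$, put
$$y^*(\gamma)=Z(T_\gamma)/Z(S-v).$$

*Upper bounds.* We first compute numbers $\hat y$ with
$$y^*(\gamma)\le\hat y(\gamma)\le2e^{k/(2\Lambda)}y^*(\gamma).\tag{2}$$
Continue $\gamma$ by running Fix on all elements within distance 3 of an alarm, old or new. Allow at most $2M^4k$ further queries. Failure to finish requires more than $k$ new alarms, while their expected number is at most $k/4$. So the finished continuations carry at least half of $Z(T_\gamma)$.

For each finished continuation $T$, Lemma 3.3(b) gives $Z(T)=Z(T[X])Z(T-X)$. We compute the first factor by enumeration. The admissible systems $T-X$ and $S-v$ agree outside a set of at most $d=4M^5k$ elements. Deleting this set from both expresses their volume ratio through at most $2d$ deletion ratios.

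Estimate these ratios with the oracle, sum over the finished continuations, and multiply by $2(1+\delta)^{2d}$. Since $4d\delta=k/(2\Lambda)$, the result satisfies (2).

*The linear program.* Take one variable $y(\gamma)$ for each history of each of the two systems, and impose these constraints.

1. $0\le y(\gamma)\le\hat y(\gamma)$, and the empty history of $S-v$ has value 1.
2. For every permitted next query, $y(\gamma)$ is the sum of the values of its extensions by that query.
3. Suppose that histories $\gamma$ of $S$ and $\gamma'$ of $S-v$ produce $T$ and $T'$. Suppose also that $X\ni v$ is a set of queried elements with $T-X=T'-X$, and that in both systems comparable elements on opposite sides of $X$ share no bin. Then
$$y(\gamma)/Z(T[X])=y(\gamma')/Z(T'[X]).$$

The vector $y^*$ is feasible. Find any feasible $y$, and output its value at the empty history of $S$.

Put $f=y/y^*$, and run Algorithm 1 for at most $k$ queries. By constraint 2, $f$ is a martingale along each of the two histories. If the process finishes, the two final values agree, by Lemmas 3.3 and 3.4 and constraint 3. Otherwise they differ by at most $2e^{k/(2\Lambda)}$, by (2). The two initial values therefore differ by at most $2e^{k/(2\Lambda)}\cdot2e^{-k/\Lambda}$. The initial value for $S-v$ is 1. ∎

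**Theorem 4.1.** *Assume $(*)$, and let $\theta$ be the fraction of $\mathcal O(P)$ lying outside $\prod_v[\alpha_v,\beta_v]$. Then $e(P)$ can be computed deterministically with relative error at most $\theta+2\varepsilon$ in time*
$$\exp\Big(\big((\Delta+2)\,h\,\eta^{-1}\log(n/\varepsilon)\big)^{O(1)}\Big),$$
*up to a polynomial in the input length.*

*Proof.* For $0<s\le1$, replace $\lambda_j$ by $\lambda_js^j$ and denote the volumes by $Z_s$. Condition (1) still holds. We have $d\log Z_s(S)/d\log s=\mathbb E_S\sum_u\sigma_u$. Comparing with $S^-$ and $S^+$ as in Lemma 3.4 gives
$$\left|\frac{d}{d\log s}\log\frac{Z_s(S)}{Z_s(S-v)}\right|\le q+\Gamma M\le\Lambda.\tag{3}$$

In an admissible system the lowest bins are strictly ordered. For $s<1/2$ it follows that
$$1\le\frac{Z_s(S)}{\prod_u\lambda_{a_u}s^{a_u}}\le(1-2s)^{-n}.$$
So for $s\le\delta/(4n)$, the deletion ratio is $\lambda_{a_v}s^{a_v}$ within a factor $1+\delta$.

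Put $s_i=(1+\delta/(4\Lambda))^{-i}$, ending at the first $s_i\le\delta/(4n)$. At each $s_i$ apply Lemma 4.1 with
$$k=\lceil2\Lambda\log(32n/(\varepsilon\delta))\rceil.$$
Round its output to polynomial bit length, keeping the relative error below $\varepsilon\delta/(4n)$. At the last $s_i$, the oracle is the explicit formula above. At every other $s_i$, the oracle is a recursive call at $s_{i+1}$. By (3), that call is accurate within a factor $e^{\delta/4}/(1-\delta/4)\le1+\delta$.

The depth of the recursion and the logarithm of its branching are polynomial in $M$, $q$ and $\log(n/\varepsilon)$. Multiplying $n$ deletion ratios at $s=1$ gives $Z(S_0)$ with relative error at most $\varepsilon$.

Finally, a uniform point of $\mathcal O(P)$ has a coordinate in the first $2R$ bins with probability at most $\varepsilon$. Hence
$$1-\theta-\varepsilon\le\frac{n!\,Z(S_0)}{e(P)}\le1.\qquad∎$$

## 5 Decay of Correlations

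The height of $P_{n,p}$ grows with $np$, so Theorem 4.1 is useful only for short pieces. We now show that short pieces suffice.

Put $N=\lceil1/p\rceil$ and $\ell=\lceil C_0\log(n/\varepsilon)\rceil$, where $C_0$ is a large absolute constant. A quantity is *negligible* if it is at most $Cn^Ce^{-\ell/C}$ for an absolute constant $C$ independent of $C_0$. We write $\mathrm{poly}(\ell)$ for $\ell^{O(1)}$, and $c$ for positive absolute constants. By Markov's inequality, an event of negligible probability has negligible conditional probability given the poset, outside a negligible set of posets.

### 5.1 A Variance Inequality

Given an extension of a poset, join each element to the earliest element above it and to the latest element below it, when these exist. Call the resulting graph $H$. A generic point $x$ of the order polytope determines an extension, and hence a graph $H(x)$.

**Example 5.1.** Take the cover relations $a<c$, $b<c$, $b<d$ and $c<e$. The extension $abcde$ gives all four as edges of $H$. The extension $badce$ gives only $ac$, $bd$ and $ce$.

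**Lemma 5.1.** *Let $Q$ be any poset with $m$ elements, let $x$ be uniform on $\Omega=m\,\mathcal O(Q)$, and let $\Phi$ belong to the Sobolev space $H^1(\Omega)$. There is a vector field $\xi$ such that $\operatorname{Var}\Phi=\mathbb E[\nabla\Phi\cdot\xi]$ and*
$$\mathbb E|\xi|^2\le m^3\operatorname{Var}\Phi,\qquad\mathbb E\sum_{uv\in H(x)}\Big(\frac{\xi_u-\xi_v}{x_u-x_v}\Big)^2\le16\operatorname{Var}\Phi.$$

*Proof.* We use two facts about a bounded convex domain.

First, if $f\in L^2$ has mean zero, the weak Neumann solution of $-\operatorname{div}\nabla\varphi=f$ lies in $H^2$ and satisfies $\int\sum_{i,j}(\partial_{ij}\varphi)^2\le\int f^2$. See Grisvard (1985). His Theorem 3.1.1.1 gives the inequality for smooth convex domains, and it passes to the limit in the approximation that proves Theorem 3.2.1.3.

Second, the first positive Neumann eigenvalue is at least $\pi^2/\mathrm{diam}^2$ (Payne and Weinberger 1960).

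Take $f=\Phi-\mathbb E\Phi$ and $\xi=\nabla\varphi$. The identity is the weak equation. The first inequality follows from the eigenvalue bound, since $\mathrm{diam}(\Omega)^2\le m^3$.

On a facet $x_u=x_v$, the Neumann condition says that $\xi_u-\xi_v$ has trace zero. Fix all coordinates except $x_v$, and let $u$ be the earliest element above $v$. The resulting segment ends on the facet $x_v=x_u$. On almost every such segment, Hardy's inequality gives
$$\int\Big(\frac{\xi_u-\xi_v}{x_u-x_v}\Big)^2dx_v\le4\int(\partial_v\xi_u-\partial_v\xi_v)^2dx_v\le8\int|\partial_v\xi|^2dx_v.$$
The same holds for the latest element below $v$. Integrate over the other coordinates, sum over $v$, and apply the bound on second derivatives. ∎

### 5.2 Expansion

By Lemma 2.2, it is enough to understand $H$ for the extension $1,2,\dots,m$. A *block* is a set of $N$ consecutive integers.

**Lemma 5.2.** *Let $b=4\ell^5+1$, and suppose that $N\ge\ell$ and $2bN\le m\le n$. Let $H$ be the graph of the extension $1,\dots,m$ of $P_{m,p}$. Except with negligible probability, all edges of $H$ have length at most $\ell N$, and for every block $W\subseteq[1,m]$ and every $\xi\in\mathbb R^m$,*
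$$\min_t\sum_{i\in W}(\xi_i-t)^2\le\mathrm{poly}(\ell)\sum_{ij\in H}(\xi_i-\xi_j)^2.\tag{4}$$

*Proof.* The graph $H$ joins $i$ to its nearest neighbors $i^+>i$ and $i^-<i$ in $G(m,p)$. Outside a negligible event, these edges have length at most $\ell N$, and $H$ has maximum degree $O(\ell)$.

Fix $W$. Reversing the order if necessary, we may take consecutive blocks $W_1=W,W_2,\dots,W_b$ inside $[1,m]$. Let $J$ be their union. We first prove that, except with negligible probability, every $A\subseteq J$ satisfies
$$\min(|A\cap W|,|W\setminus A|)\le\mathrm{poly}(\ell)\,|\partial A|,\tag{5}$$
where $\partial A$ is the edge boundary in $H[J]$.

*Step 1: the upward edges.* Continue the graph and the blocks to the right, so that the differences $i^+-i$ are independent geometric variables. The edges $ii^+$ inside $J$ form a forest. For $t\ge2$, let $K_t$ be the set of $j\in W_t$ such that $j^+\in W_t$ and no $i\in W_{t-1}\cup W_t$ has $i^+=j$. Except with negligible probability, the following hold.

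(i) Every tree of the forest has $O(b^2\ell)$ vertices.

(ii) $|K_t|\ge cN$ for $2\le t\le b$.

(iii) Every upward path of $2\ell$ steps starting in $J$ meets $\bigcup_tK_t$.

For (i), expose the vertices whose upward paths reach a given $j$, in decreasing order. The vertex $i$ joins with probability $pS_i$, where $S_i$ is the sum of $(1-p)^{k-i-1}$ over the vertices $k>i$ found so far. Since $S_{i-1}=(1-p)S_i+\mathbf 1\{i\text{ joins}\}$,
$$\mathbb E[e^{aS_{i-1}}\mid S_i]\le e^{(a+pa^2)S_i}\qquad(0\le a\le1).$$
Iterating at most $bN$ times, with $S_{j-1}=1$, gives $\mathbb Ee^{S_i/(8b)}\le e$. So $S_i\le8b\ell$ outside a negligible event. The tree has $O(S_i)$ vertices in $(i,i+N]$, which proves (i).

For (ii), each vertex in the first half of $W_t$ lies in $K_t$ with probability at least $c$. The size $|K_t|$ depends on $2N$ independent variables, each of which changes it by at most 3. Apply the bounded differences inequality.

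For (iii), suppose that the path is at $i\in W_t$. With probability at least $c$, the vertex $i^+$ lies in the first half of $W_{t+2}$ and belongs to $K_{t+2}$. This event involves only the upward edges from $[i,i^+]$. Thus the trial can be repeated with fresh randomness every two steps.

*Step 2: the downward edges.* Condition on all the $i^+$. The pairs $ij$ with $j>i^+$ are still independent, so the variables $j^-$ are independent. For $i\in K_{t-1}$ and $j\in K_t$,
$$\Pr(j^-=i)\ge p(1-p)^{2N}\ge c/N.\tag{6}$$

Group $W_2,\dots,W_b$ into $\ell$ *sections*. Divide each section into $\ell^2$ *stretches* of $4\ell^2$ blocks. By (iii) and the bound on edge lengths, an upward path crossing a stretch meets some $K_t$ inside it.

Fix a section, and a partition of it in which each side contains $s\ge1$ disjoint upward paths crossing the section. The bound on edge lengths gives $s\le\ell N$. Let $z_t$ be the fraction of $K_t$ on the first side. By (ii) and (6), the expected number of downward edges from $K_t$ to $K_{t-1}$ that cross the partition is at least
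$$cN\big(z_t(1-z_{t-1})+z_{t-1}(1-z_t)\big).$$

The bracket is at least $1/2$ if the majority side changes between these two blocks. It is always at least the minority fraction in either block. If the majority never changes within a stretch, the minority side has at least $s$ vertices in the sets $K_t$ of that stretch. So each stretch contributes at least $c\min(s,N)\ge cs/\ell$ to the expectation. By Chernoff's bound, the section has at least $s$ crossing edges except with probability $e^{-cs\ell}$.

There are at most $(n+1)^{2s}$ partitions of the section in which one side is cut out by at most $2s$ trees. For large $C_0$, a union bound gives the conclusion for all such partitions, all $s$ and all sections, except with negligible probability.

*Step 3: proof of (5).* First let $A$ be a union of trees, with both $A$ and $J\setminus A$ meeting $W$. On each side, count the trees that have a vertex before a given position. Each count is nondecreasing and stays between 1 and $n$ after $W$. Since $\ell>2\log_2n$, there is a section across which neither count more than doubles.

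Let $s$ be the smaller count at the start of this section. Each side has $s$ disjoint paths crossing the section, and one side meets it in at most $2s$ trees. Step 2 gives $|\partial A|\ge s$, and (i) gives (5).

A general set $A$ splits at most $|\partial A|$ trees. Adding these trees to $A$ changes at most $\mathrm{poly}(\ell)|\partial A|$ vertices and boundary edges. This proves (5) in general.

*Step 4: proof of (4).* Assume that (5) holds for every block. Let $V$ be the largest value of the left side of (4), and let $W$ attain it. Subtract a constant so that $\xi$ has median zero on $W$.

The mean of $\xi$ on $W$ is then $O(\sqrt{V/N})$. The means on two blocks that overlap in at least half their positions differ by $O(\sqrt{V/N})$. Consequently $\sum_J\xi_i^2=O(b^3V)$.

Apply (5) to the level sets of the squared positive and negative parts of $\xi$. Then use the Cauchy–Schwarz inequality and the degree bound:
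$$V\le\mathrm{poly}(\ell)\sum_{ij\in H[J]}|\xi_i-\xi_j|(|\xi_i|+|\xi_j|)\le\mathrm{poly}(\ell)\sqrt V\Big(\sum_{ij\in H}(\xi_i-\xi_j)^2\Big)^{1/2}.$$
This gives (4). ∎

### 5.3 A Finite Horizon

**Theorem 5.1.** *There is an absolute integer $c_0$ with the following property. Suppose that $N\ge\ell$, and put $D=\ell^{c_0}N$. Except with negligible probability over $P=P_{n,p}$, for every $k\ge1$ with $k+D\le n$, the first $k$ entries of uniform extensions of $P$ and of $P[1,k+D]$ have laws at negligible total variation distance.*

*Proof.* Fix $m$ with $2bN\le m\le n$, and let $x$ be uniform on $m\,\mathcal O(P[1,m])$. Call $x$ *good* if (4) holds for $H(x)$, with blocks taken in the order of the times, and every edge satisfies $|x_u-x_v|\le2\ell N$. By Lemmas 2.2 and 5.2 and Chernoff's bound for the sorted times, $x$ is bad with negligible probability. We fix a poset for which the conditional probability is also negligible.

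Let $I_j$ be the set of the first $j$ elements of the extension. Define
$$Y_j=\Pr(\text{the element }m\text{ comes last}\mid I_j),\qquad v_j=\operatorname{Var}Y_j.$$
The sets $I_j$ form a Markov chain, so $(Y_j)$ is a martingale. We claim that, for $1\le k\le m-N$,
$$v_k\le\mathrm{poly}(\ell)\,(v_{k+N}-v_k)+\text{negligible}.\tag{7}$$

Write $d=v_{k+N}-v_k$. Let $x_{(j)}$ be the sorted times, let $\omega=x_{(k+N-1)}-x_{(k)}$, and put
$$\Phi(x)=\frac1\omega\sum_{j=k}^{k+N-2}Y_j\,(x_{(j+1)}-x_{(j)}).$$
When two times cross, the only $Y_j$ that changes has coefficient zero. So $\Phi$ is bounded, and it is locally Lipschitz away from the set $\omega=0$, which has codimension $N-1$.

The partial derivatives of $\Phi$ with respect to $x_{(k)},\dots,x_{(k+N-1)}$ are $1/\omega$ times
$$\Phi-Y_k,\quad Y_k-Y_{k+1},\quad\dots,\quad Y_{k+N-3}-Y_{k+N-2},\quad Y_{k+N-2}-\Phi.$$
All the others vanish. Thus $\nabla\Phi$ is supported on one block, and its entries sum to zero.

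The sorted times are independent of the extension, and the beta law of $\omega/m$ gives $\mathbb E\omega^{-4}=O(N^{-4})$. Convexity and the orthogonality of martingale increments now give
$$\mathbb E(\Phi-Y_k)^2\le d,\qquad\mathbb E|\nabla\Phi|^2\le3d\,\mathbb E\omega^{-2}=O(d/N^2).$$
In particular $\Phi\in H^1$. Since $|\nabla\Phi|^2\le N/\omega^2$, the Cauchy–Schwarz inequality shows that $\mathbb E[|\nabla\Phi|^2\mathbf 1_{\rm bad}]$ is negligible.

Take $\xi$ from Lemma 5.1. Subtracting a constant from all its entries does not change $\nabla\Phi\cdot\xi$. So at a good point, (4) gives
$$|\nabla\Phi\cdot\xi|\le\mathrm{poly}(\ell)\,N\,|\nabla\Phi|\Big(\sum_{uv\in H(x)}\Big(\frac{\xi_u-\xi_v}{x_u-x_v}\Big)^2\Big)^{1/2}.$$
Split $\operatorname{Var}\Phi=\mathbb E[\nabla\Phi\cdot\xi]$ over good and bad points, and use the two inequalities of Lemma 5.1. We obtain
$$\sqrt{\operatorname{Var}\Phi}\le\mathrm{poly}(\ell)\sqrt d+m^{3/2}\sqrt{\mathbb E[|\nabla\Phi|^2\mathbf 1_{\rm bad}]}.$$
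Since $v_k\le2\operatorname{Var}\Phi+2d$, this proves (7).

Rearranging (7) gives $v_k\le(1-1/\mathrm{poly}(\ell))v_{k+N}+\text{negligible}$. Hence $v_k$ is negligible whenever $m-k\ge D$, provided that $c_0$ is large enough.

Conditioned on $m$ coming last, the extension is uniform on $P[1,m-1]$. This conditioning multiplies the law of the first $k$ entries by $Y_k/\mathbb EY_k$. Moreover $\mathbb EY_k\ge1/m$, since an element can be inserted in at most $m$ places. So the two laws are at distance at most $m\sqrt{v_k}$. Sum over $k+D<m\le n$. ∎

## 6 Application: Counting Linear Extensions

Keep $D=\ell^{c_0}N$ from Theorem 5.1.

### 6.1 Locating the Elements

The descendant counts used in Jensen's importance functions, together with the ancestor counts, supply the intervals needed in Theorem 4.1.

**Lemma 6.1.** *Suppose that $N>\ell^{c_0+1}$ and $m\le\min(n,D+1)$. There is a deterministic algorithm that runs in time $\exp(\mathrm{poly}(\ell))$ and estimates $e(P_{m,p})$ with negligible relative error, except with negligible probability. The exceptional event depends only on the isomorphism class of the poset.*

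*Proof.* We scale times to $[0,m]$. Let $\mathrm{anc}(v)$ and $\mathrm{desc}(v)$ count the elements below and above $v$, in each case including $v$. Put $p_j=1-(1-p)^j$ and $\psi(k)=\sum_{\ell\le j<k}1/p_j$. Define
$$\alpha_v=\max\big(0,\ \psi(\mathrm{anc}(v))-2N\big),\qquad\beta_v=\min\big(m,\ m-\psi(\mathrm{desc}(v))+3N\big).$$
These endpoints are order-preserving and do not use the labels. We check the hypotheses of Theorem 4.1 with $\eta=\min(1,N/m)$.

*Containment.* Extend the random graph to all integers. Let $v-\tau_k(v)$ be the $k$th largest element of the downset of $v$, so that $\tau_1=0$. The increments $\tau_{j+1}-\tau_j$ are independent geometric variables with parameters $p_j$.

For $|a|\le p_j/4$, the centered logarithmic moment generating function of the $j$th increment at $a$ is $O(a^2(1-p_j)/p_j^2)=O(a^2/(jp)^2)$. Taking $a=\pm c\ell/N$ in the exponential maximal inequality shows that, except with negligible probability,
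$$|\tau_k(v)-\tau_\ell(v)-\psi(k)|\le N\qquad(k\ge\ell,\ 1\le v\le m).\tag{8}$$
Since $\tau_{\mathrm{anc}(v)}<v\le\tau_{\mathrm{anc}(v)+1}$, it follows that
$$v-\tau_\ell(v)-2N\le\psi(\mathrm{anc}(v))\le v+N.\tag{9}$$
The reflected statements hold for $\mathrm{desc}$ and the upward distances $\tau^*_k$.

Because $N^2/m\ge\ell/2$, the $j$th of $m$ sorted uniform times is within $N$ of $j$, except with negligible probability. By (9), its reflection and Lemma 2.2, the fraction $\theta$ in Theorem 4.1 is negligible outside a negligible set of posets.

*Height.* The expected number of directed paths with $j$ edges is at most $m(emp/j)^j$. Since $mp\le\mathrm{poly}(\ell)$, the height is $\mathrm{poly}(\ell)$ except with negligible probability.

*Overlaps.* Suppose that $u$ is below $v$ and their lengthened intervals meet. By (9) and its reflection,
$$v-\tau_\ell(v)\le t:=u+\tau^*_\ell(u)+11N.$$
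Fix $u$ and expose the graph up to the stopping point $t$. Let $A$ be the part of the upset of $u$ with labels at most $t$. The reflection of (8), with $\psi(k)\ge p^{-1}\log(k/\ell)$, gives $|A|=O(\ell)$.

It remains to bound the number $X$ of $v\in(t,m]$ that lie above $u$ and whose downset has fewer than $\ell$ elements in $(t,m]$. We estimate $\mathbb EX^\ell$ one factor at a time.

Suppose that fewer than $\ell$ specified vertices are known to be counted. Condition on the union $E$ of their downsets in $(t,m]$, and on all downward edges from $E$. Then $|E|\le\ell^2$, and the downward edges from the other vertices of $(t,m]$ are still independent.

If $v\notin E$ is counted, its downset in the graph on $(t,m]\setminus E$ has fewer than $\ell$ elements and sends a downward edge into $A\cup E$. The expected number of vertices with such a small downset is at most $\mathbb E\tau_\ell\le\ell N$. Given the downset, the required edge has probability at most $\ell(|A|+\ell^2)p$. So the conditional expectation of $X$ is $O(\ell^4)$.

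It follows that $\mathbb EX^\ell\le O(\ell^4)^\ell$, and so $X=O(\ell^4)$ except with negligible probability. By reflection, the same bound holds for overlaps from below. Thus $(*)$ holds with $\Delta=O(\ell^4)$.

The algorithm checks that the intervals are nonempty and that the height and overlap bounds hold. If so, it applies Theorem 4.1 with accuracy $2^{-\ell}$. Otherwise it returns 1. ∎

### 6.2 The Importance Function

Write $\hat e$ for the estimate of Lemma 6.1. For $N>\ell^{c_0+1}$, we set $r(\text{root})=1$ and define $r$ on the other nodes as follows.

**Algorithm 2: Importance of the children of a node $x$ at level $k$**

1. **(Truncate):** Let $Q$ be $P[1,\min(n,k+D+1)]$ with the elements of $x$ deleted. If $x$ uses an element outside this range, divide $r(x)$ equally among its children and stop.
2. **(Estimate):** Compute $\hat e(Q-v)$ for each minimal element $v$ of $Q$.
3. **(Update):** Divide $(1-2^{-\ell})r(x)$ among the corresponding children in proportion to these estimates. Divide the remainder equally among all children.

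**Theorem 6.1.** *Let $n\ge2$, let $p\in(0,1)$ be rational, and let $0<\varepsilon<1/2$. There are two deterministic algorithms that take $P=P_{n,p}$, $p$ and $\varepsilon$ as input and run in time $\exp(\log^{O(1)}(n/\varepsilon))$, up to a polynomial in the bit length of $p$. With probability at least $1-\varepsilon$ over $P$, both of the following hold.*

*(a) The first algorithm returns a number between $(1-\varepsilon)e(P)$ and $(1+\varepsilon)e(P)$.*

*(b) The second algorithm evaluates, at any requested node, a positive importance function for which every budget $B\ge1$ gives*
$$\mathbb E\big|X_{\rm SEI}-e(P)\big|\le\varepsilon\,e(P).$$

*Proof.* First suppose that $N\le\ell^{c_0+1}$. Two elements at distance more than $\ell N^2$ have a common neighbor between them, except with probability $e^{-\ell}$. When all such pairs are comparable, $P$ has at most $1+n2^{\ell N^2}$ downsets. Dynamic programming then gives $e(P)$ and the exact fraction of leaves under every node, and Lemma 2.1 gives (b). If some such pair is incomparable, the algorithms return default values.

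Now suppose that $N>\ell^{c_0+1}$.

(a) The probability that $i$ comes first in a uniform extension of $P[i,j]$ is $e(P[i+1,j])/e(P[i,j])$, which is at least $1/n$. Put $j_i=\min(n,i+D)$, and apply Theorem 5.1 with $k=1$ to each $P[i,n]$. Up to negligible relative error,
$$e(P)=\prod_{i=1}^n\frac{e(P[i,n])}{e(P[i+1,n])}\quad\text{equals}\quad\prod_{i=1}^n\frac{e(P[i,j_i])}{e(P[i+1,j_i])}.$$
Lemma 6.1 estimates every count on the right.

(b) Evaluating $r$ at a node takes at most $n^2$ calls to $\hat e$. Let $\nu_k$ be the law of the first $k$ entries of a uniform extension of $P$, and let $\kappa_k$ be the transition rule of Algorithm 2 at level $k$. Replacing one transition at a time shows that
$$\|r-\nu_n\|_{\rm TV}\le\sum_{k<n}\|\nu_k\kappa_k-\nu_{k+1}\|_{\rm TV}.$$

Fix $k$. By Theorem 5.1, at negligible cost we may replace $\nu_k$ and $\nu_{k+1}$ by the corresponding laws for $P[1,\min(n,k+D+1)]$. For that poset, the next element $v$ is chosen in proportion to $e(Q-v)$.

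By Lemma 2.2, the remainder $Q-v$ is distributed, up to isomorphism, as a random graph order on at most $D$ elements. So it is exceptional for Lemma 6.1 with negligible probability. Each minimal element of $Q$ is chosen with probability at least $1/n$. Hence the probability that any estimate in Step 2 is inaccurate is also negligible.

It follows that $\|r-\nu_n\|_{\rm TV}$ is negligible outside a negligible set of posets. Apply Lemma 2.1, and choose $C_0$ large enough that the errors and the total failure probability are at most $\varepsilon$. ∎

## 7 Conclusions and Future Work

Random graph orders of every density have a deterministic importance function for which one run of SEI is accurate at any budget. The same ideas approximate their number of linear extensions deterministically in quasi-polynomial time. Theorem 4.1 and Lemma 5.1 hold for arbitrary posets and may apply to other families.

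The exponent in the running time is very large, so the method does not compete with Markov chains in practice. The guarantee concerns the mean absolute error, and we have not bounded the variance. When $np$ is large, the algorithm also uses the labels with which the poset was generated. It remains open to remove these restrictions, and to prove a comparable guarantee for an inexpensive importance function such as one based on belief propagation.
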